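\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\OO}{\mathcal{O}_{\lambda}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[The multisource ordered Weber problem under spatial uncertainty]{The Multisource Ordered Weber Problem with Convex Weights: Constant-Factor Approximation for Log-Concave Demands and Asymptotically Tight Bounds for Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the location of $p$ facilities in a normed space $\R^d$ for $n$ random demands. Each demand pays its weighted expected distance to the nearest facility. These costs are aggregated by an ordered weighted sum whose weights are convex, that is, nonnegative and nonincreasing. For arbitrary distributions, every constant approximation ratio is NP-hard. We prove that log-concave demands that can be sampled, such as Gaussian laws and uniform laws on convex regions, admit a randomized polynomial-time $35$-approximation, for all $n$, $p$, $d$ and every norm. The ratio is $24+\eps$ for spherically symmetric demands in Euclidean dimension $d\ge2$, under a second-moment condition. For mixtures of a fixed number $m$ of log-concave laws, each of which can be sampled, we obtain the ratio $m+O(\sqrt m)$ and show that every ratio below $m$ is NP-hard. If, in addition, the largest ordered weight is at most $\kappa$ times the average one, the best ratio has order $\min\{m,\log\kappa/\log\log\kappa\}$ for large $\kappa$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a geometric inequality showing that a log-concave demand depends critically on at most one facility of any configuration.
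\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Weber problem asks for a point minimizing the weighted sum of distances to given demands. Two of its extensions have a long history in location theory. One replaces demand points by regions or probability distributions \citep{Love,CMP}. The other replaces the sum by an ordered weighted sum, which covers the median, the center and the usual compromises between them \citep{NP}. \citet{BM} combined the two for a single facility. With convex weights their problem is convex, and they treat it by sample average approximation (SAA), paying special attention to spherically symmetric demands. They leave open the \emph{multisource} problem, in which $p$ facilities are located and convexity is lost.

For point demands, the multisource problem has exact formulations \citep{BPE} and constant-factor approximations \citep{BSS,CS}. A constant is the most one can expect, because the planar $p$-center problem has no approximation scheme unless $\mathrm P=\mathrm{NP}$ \citep{FG}. These guarantees cannot be transferred by replacing each distribution with its center. For instance, take $p$ uniform demands on unit discs with distinct but nearly equal centers. The deterministic surrogate opens the $p$ centers and leaves every demand at expected distance about $2/3$, whereas a grid achieves $O(p^{-1/2})$.

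For general distributions the problem is much harder. With finite supports and the center objective it is the \emph{robust} or \emph{socially fair} $p$-median problem of \citet{AGGN}. \citet{MV} gave an $O(\log n/\log\log n)$-approximation for it. \citet{BCMN} had shown that this order cannot be improved, even on the line, unless NP has subexponential-time algorithms. \citet{CMV} treated $\ell_q$-norms of the expected distances, and \citet{Abbasi} obtained Euclidean approximation schemes whose running time is exponential in $p$. Table~\ref{tab:review} collects the closest polynomial-time results. To our knowledge, no constant ratio was known even for the center objective with uniform demands on discs in the plane.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Demands}&\textbf{Objective}&\textbf{Ratio}&\textbf{Reference}\\
\midrule
Unweighted points&convex ordered&$5+\eps$&\citet{CS}\\
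Finite support&center&$O(\log n/\log\log n)$&\citet{MV}\\
Finite support&$\ell_q$-norm&$O(q/\log(1+q))$&\citet{CMV}\\
\midrule
Log-concave&convex ordered&$35$&Corollary~\ref{cor:const}\\
$m$ log-concave parts&convex ordered&$m+O(\sqrt m)$&Theorem~\ref{thm:main}\\
At most $m$ atoms&center&NP-hard below $m$&Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\medskip
\caption{Approximation ratios when $p$ is part of the input and $m$ is fixed.}\label{tab:review}
\end{table}

This paper shows that the logarithmic barrier does not apply to the standard models of spatial uncertainty. What makes the problem hard is the number of modes of the individual demands.

\medskip
\paragraph{\bf Main Contributions}
All results concern convex ordered weights. The algorithms are randomized, access the demands through samples, and open at most $p$ facilities.
\begin{enumerate}
\item For \emph{log-concave} demands we give a polynomial-time $35$-approximation in every dimension and norm. The demands may overlap and may have different shapes and scales.
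\item For \emph{spherically symmetric} Euclidean demands with $d\ge2$ the ratio is $24+\eps$. For densities that are nonincreasing along the rays from a mode, with $d$ fixed, it is $64d+16+\eps$. In both cases the running time also depends polynomially on a ratio of moments. In contrast, for symmetric demands on the line every constant ratio is NP-hard.
\item For \emph{mixtures} of $m$ log-concave laws, with $m$ fixed and each component sampled separately, we obtain the ratio $m+O(\sqrt m)$. Every ratio below $m$ is NP-hard.
\item We determine the best ratio for such mixtures, up to an absolute constant, as a function of both $m$ and the imbalance of the ordered weights, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Corollary~\ref{cor:class}).
\end{enumerate}

Several of our tools are known. We use the filtering and two-coloring of \citet{CGTS}, the threshold enumeration of \citet{AS}, \citet{BSS} and \citet{CS}, and the ball variables of \citet{CNS}. The cuts \eqref{R3} adapt those of \citet{CMV}, whose round-or-cut algorithm is the closest to ours. The new ingredients are the closing inequality of Section~\ref{sec:closing}, the sampling bound that follows from it, and a rounding that merges facilities, which gives the optimal leading constant.

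\medskip
\paragraph{\bf Organization}
Section~\ref{sec:prelim} states the problem. Section~\ref{sec:closing} contains the geometric results. Section~\ref{sec:saa} reduces the problem to a sample and builds a relaxation, which is rounded in Section~\ref{sec:round}. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\|\cdot\|$ be a norm on $\R^d$. We write $B(y,r)$ for the \emph{open} ball, $\D(x,Y):=\min_{y\in Y}\|x-y\|$, $[n]:=\{1,\dots,n\}$ and $s_+:=\max\{s,0\}$. All probability measures have finite first moment. For such a measure $\mu$, put
\[
f_\mu(Y):=\int \D(x,Y)\,d\mu,\qquad \phi_\mu(y,r):=\int (r-\|x-y\|)_+\,d\mu .
\]
Thus $\phi_\mu(y,r)$ is a lower bound on the cost of leaving $B(y,r)$ without a facility.

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$. The \emph{ordered weighted sum} of $v\in\R^n_+$ is $\OO(v):=\sum_k\lambda_kv_{(k)}$, where $v_{(1)}\ge\dots\ge v_{(n)}$. It is monotone, positively homogeneous and subadditive. Given demands $\mu_1,\dots,\mu_n$ with weights $\omega_i>0$, the \emph{multisource ordered Weber problem under spatial uncertainty} is
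\begin{equation}\label{eq:P}\tag{MOWP}
\rho^\star:=\min_{Y\subset\R^d,\ 1\le|Y|\le p}\rho(Y),\qquad
\rho(Y):=\OO\big(\omega_1f_{\mu_1}(Y),\dots,\omega_nf_{\mu_n}(Y)\big).
\end{equation}
Each realization of a demand is served by its nearest facility. The minimum is attained: along a suitable minimizing sequence each facility converges or escapes to infinity, at least one converges, and Fatou's lemma applies. We fix a minimizer $Y^\star$.

The following definition counts the modes of a distribution in the way that matters for \eqref{eq:P}.

\begin{definition}[Modality]
Let $\beta\in(0,1]$. A ball $B=B(y,r)$ is \emph{$\beta$-critical} for $\mu$ if
\[
\int_B\|x-y\|\,d\mu<\beta\, r\,\mu(B).
\]
The measure $\mu$ is \emph{$(\beta,m)$-modal} if there are no $m+1$ pairwise disjoint $\beta$-critical balls.
\end{definition}

A ball that is critical for a mixture is critical for one of its components. Hence a mixture of $m$ measures that are $(\beta,1)$-modal is $(\beta,m)$-modal. Our algorithms work under two assumptions.
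\begin{enumerate}[label={\rm(A\arabic*)}]
\item\label{a1} Each $\mu_i$ is a mixture, with given positive coefficients, of at most $m$ components. Each component is $(\beta,1)$-modal and can be sampled.
\item\label{a2} A number $\tau\ge1$ is given such that $\E\|X-X'\|^2\le\tau\,(\E\|X-X'\|)^2$ whenever $X,X'$ are independent draws from the same component.
\end{enumerate}
For log-concave components, \ref{a2} holds with an absolute constant, by the lemma of \citet{Borell} applied to the log-concave vector $X-X'$. For a spherically symmetric Euclidean component with random radius $R\not\equiv0$, it holds with $\tau=2\,\E[R^2]/(\E R)^2$ when this is finite.

An \emph{$\alpha$-approximation} returns a set $S$ of at most $p$ points such that $\rho(S)\le\alpha\rho^\star$ with probability at least $3/4$. Draws and norm evaluations are oracle calls. As usual, the numerical data, the sampled points and their mutual distances are treated as rational numbers. \emph{Polynomial time} means polynomial in their encoding length and in $n,p,d,m,\tau$, for fixed $\beta$ and a fixed accuracy $\eps$.

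\section{Unimodal Demands: Closing Bounds}\label{sec:closing}

We first show that the usual demand models are $(\beta,1)$-modal. Log-concave measures may be supported on a proper affine subspace, so they include point masses and uniform laws on segments.

\begin{proposition}\label{prop:classes}
A probability measure $\mu$ on $\R^d$ is $(\beta,1)$-modal in each of the following cases.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\mu$ is log-concave, the norm is arbitrary, and $\beta=3/10$.
\item $\mu$ is spherically symmetric about a point $c$, the norm is Euclidean, $d\ge2$, and $\beta=1/2$.
\item $\mu$ has a density that is nonincreasing along every ray from a point $c$, the norm is arbitrary, and $\beta=1/(8d+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) It suffices to show that a ball $B=B(y,r)$ with $a:=\mu(B)\le1/2$ is not critical. We use the dilation inequality of \citet{LS} and \citet{Guedon}: for a log-concave probability measure $\mu$, a convex set $C=-C$ and $s\ge1$,
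\[
1-\mu(sC)\le(1-\mu(C))^{(s+1)/2}.
\]
Translate $y$ to the origin and take $C=B(y,tr)$ and $s=1/t$, with $0<t\le 1$. This gives $\mu(B(y,tr))\le1-(1-a)^{2t/(1+t)}$. Let $\zeta:=\int_0^1\frac{2t}{1+t}\,dt=2-2\ln2<1$. Then
\[
\frac{\phi_\mu(y,r)}{r}=\int_0^1\mu(B(y,tr))\,dt\le1-(1-a)^\zeta\le2(1-2^{-\zeta})\,a\le0.7\,a .
\]
The first inequality is Jensen's. The second holds because $a\mapsto1-(1-a)^\zeta$ is convex and vanishes at $0$. The third uses $2^{-\zeta}>0.65$. Therefore $\int_B\|x-y\|\,d\mu=ra-\phi_\mu(y,r)\ge0.3\,ra$.

In (b) and (c) we show that a ball $B=B(y,r)$ with $c\notin B$ is not critical. This suffices, since at most one of several disjoint balls contains $c$. Being noncritical is a linear condition on $\mu$, so it is preserved by arbitrary mixtures.

(b) We may assume that $\mu$ is uniform on a sphere with center $c$ and radius $R>0$ that meets $B$. Let $\ell:=\|y-c\|\ge r$. For $X\sim\mu$, the angle $\vartheta$ between $X-c$ and $y-c$ has density proportional to $\sin^{d-2}\vartheta$, and
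\[
\|X-y\|=\psi(\vartheta):=\sqrt{(\ell-R)^2+4\ell R\sin^2(\vartheta/2)} .
\]
The function $\psi$ is increasing and $\psi(\pi/2)>r$. So $X\in B$ exactly when $\vartheta<\vartheta_0$, where $\psi(\vartheta_0)=r$ and $\vartheta_0<\pi/2$. Since $\psi(\vartheta)/\vartheta$ is nonincreasing, $\psi(\vartheta)\ge r\vartheta/\vartheta_0$ on $[0,\vartheta_0]$. The density of $\vartheta$ is nondecreasing on this interval, so $\E[\vartheta\mid X\in B]\ge\vartheta_0/2$. Hence $\E[\|X-y\|\mid X\in B]\ge r/2$.

(c) By polar coordinates and the layer-cake formula, $\mu$ is a mixture of measures $s^{d-1}ds$ on segments $\{c+se:0\le s\le s_0\}$ with $\|e\|=1$. Consider one that gives $B$ positive mass, and put $\psi(s):=\|c+se-y\|$. The segment meets $B$ in an interval with endpoints $s_1<s_2$, and $\psi(s_1)=r$ because $c\notin B$. Let $\ell:=s_2-s_1$, and let $\xi,\xi'$ be independent with the conditional law on this interval. Since $\psi$ is $1$-Lipschitz, $\E\psi(\xi)\ge r-\ell$. The density of $\xi$ is at most $ds_2^{d-1}/(s_2^d-s_1^d)\le d/\ell$, so $\E|\xi-\xi'|\ge\ell/(4d)$. As $\psi(\xi)+\psi(\xi')\ge|\xi-\xi'|$, we obtain
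\[
\E\psi(\xi)\ge\max\{r-\ell,\ \ell/(8d)\}\ge r/(8d+1).\qedhere
\]
\end{proof}

Let $Y$ be a finite set with $|Y|\ge2$, and put $\nu_y:=\D(y,Y\setminus\{y\})$ for $y\in Y$. The balls $B(y,\nu_y/2)$ are pairwise disjoint. We call a nonempty finite set $S\subset\R^d$ a \emph{thinning} of $Y$ if $\D(y,S)\le\nu_y$ for all $y\in Y$.

To produce thinnings, we properly color a minimum spanning tree of $Y$ with two colors. Some tree edge at $y$ has length $\nu_y$, since otherwise an exchange would shorten the tree. Thus \emph{deleting any set of points of one color gives a thinning}. From now on, $\gamma:=1+2/\beta$.

\begin{lemma}[Closing inequality]\label{lem:closing}
Let $S$ be a thinning of $Y$, let $\theta\in[1,2]$, and let $\mu$ be a probability measure. Let $H$ be the set of $y\in Y$ for which $B(y,\nu_y/2)$ is $\beta$-critical for $\mu$. Then
\begin{align}
f_\mu(S)&\le\gamma f_\mu(Y)+\theta\sum_{y\in H}\phi_\mu\big(y,\D(y,S)/\theta\big),\label{eq:close}\\
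f_\mu(S)&\le3f_\mu(Y)+2\sum_{y\in Y}\phi_\mu\big(y,\D(y,S)/2\big).\label{eq:close2}
\end{align}
If $\mu$ is $(\beta,m)$-modal, then $|H|\le m$.
\end{lemma}

\begin{proof}
Let $(V_y)_{y\in Y}$ be a Voronoi partition, so that $B(y,\nu_y/2)\subseteq V_y$. Put $c_y:=\int_{V_y}\|x-y\|\,d\mu$ and $e_y:=\D(y,S)$. Then $\sum_yc_y=f_\mu(Y)$, and the triangle inequality gives
\[
f_\mu(S)\le f_\mu(Y)+\sum_{y\in Y}e_y\,\mu(V_y).
\]
Integrating $e_y/\theta\le\|x-y\|+(e_y/\theta-\|x-y\|)_+$ over $V_y$ yields
\[
e_y\,\mu(V_y)\le\theta c_y+\theta\phi_\mu(y,e_y/\theta).
\]
With $\theta=2$ this proves \eqref{eq:close2}. For \eqref{eq:close}, use this bound for $y\in H$, noting that $\theta\le2/\beta$. If $y\notin H$, the ball $B(y,\nu_y/2)$ is not critical and the rest of $V_y$ lies at distance at least $\nu_y/2$ from $y$. Hence $c_y\ge\beta(\nu_y/2)\mu(V_y)$, and so $e_y\mu(V_y)\le(2/\beta)c_y$. The last claim holds because the balls are disjoint.
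\end{proof}

For a unimodal demand, the lemma singles out at most one facility. As long as that facility stays open, every thinning increases the expected distance by at most the factor $\gamma$. The bound is deterministic, so no union bound over the demands is needed. Iterating it gives the following estimate.

\begin{corollary}\label{cor:halving}
If $\mu$ is $(\beta,1)$-modal and $1\le|Y|\le p$, then $f_\mu(\{y\})\le\gamma^{\lceil\log_2p\rceil}f_\mu(Y)$ for some $y\in Y$.
\end{corollary}

\begin{proof}
If $k:=|Y|\ge2$, one color contains at least $\lfloor k/2\rfloor$ points of $Y\setminus H$. Deleting them leaves at most $\lceil k/2\rceil$ points. By \eqref{eq:close} it multiplies the cost by at most $\gamma$. Repeat until one point is left.
\end{proof}

\section{Sample Average Approximation and Linear Relaxation}\label{sec:saa}

In this section $\eps\in(0,1]$ is a fixed rational number and $J\ge2$ is a fixed integer.

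\subsection*{Sampling}
Draw $N$ independent points from each component, and let $P$ be the set of all points drawn. Let $\hat\mu_i$ be the mixture of the empirical measures of the components of $\mu_i$, with the given coefficients. We write $\hat\rho$ and $\hat\rho^\star$ for the objective and the optimal value of \eqref{eq:P} with demands $\hat\mu_i$. A \emph{test function} is a function of one of the forms
\begin{align*}
&x\mapsto\D(x,Y),&&Y\subseteq P,\quad 1\le|Y|\le2p,\\
&x\mapsto\big(\tfrac jJ\|y-y'\|-\|x-y\|\big)_+,&&y,y'\in P,\quad j\in\{0,\dots,J\}.
\end{align*}

\begin{proposition}\label{prop:saa}
Under \ref{a1} and \ref{a2}, there is a sample size $N$, polynomial in $n,p,m,\tau$ and independent of $d$ and of the norm, with the following property. With probability at least $7/8$, we have $\hat\rho^\star\le(1+\eps)\rho^\star$ and
\begin{equation}\label{eq:test}
\int g\,d\mu_i\le(1+\eps)\int g\,d\hat\mu_i+\eps f_{\mu_i}(Y^\star)
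\end{equation}
for every $i\in[n]$ and every test function $g$.
\end{proposition}

\begin{proof}
By linearity, it suffices to prove \eqref{eq:test} and $f_{\hat\mu}(Y^\star)\le(1+\eps)F$ for each component $\mu$, where $\hat\mu$ is its empirical measure and $F:=f_\mu(Y^\star)$. Put $\Gamma:=\gamma^{\lceil\log_2p\rceil}$ and $V:=2\tau\Gamma^2$. Corollary~\ref{cor:halving} gives $\E\|X-X'\|\le2\Gamma F$. If $F=0$, then $\mu$ is a point mass and there is nothing to prove. Otherwise, every $1$-Lipschitz function $g$ satisfies
\[
\operatorname{Var}g(X)\le\tfrac12\E\|X-X'\|^2\le VF^2 .
\]
By Chebyshev's inequality, $f_{\hat\mu}(Y^\star)>(1+\eps)F$ has probability at most $V/(N\eps^2)$.

A test function is nonnegative and $1$-Lipschitz. It is specified by the indices of at most $2p$ draws and possibly by $j$, so there are at most $(J+2)(nmN)^{2p}$ specifications. Fix one and condition on the draws it involves. This fixes $g$ and $a:=\int g\,d\mu$. Let $\eta:=\eps/4$ and $N\ge8p/\eps$. At least $(1-\eta)N$ independent draws from $\mu$ remain. Let $\bar g$ be the average of $g$ over them.

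The average of $k$ independent copies of a nonnegative variable $Z$ falls below $\E Z-s$ with probability at most $\exp(-ks^2/(2\E Z^2))$ \citep{Maurer}. Here $\E g(X)^2\le V(a+F)^2$. Therefore $\bar g\ge a-\eta(a+F)$, except with probability at most $\exp(-N\eps^2/(64V))$. Since $\int g\,d\hat\mu\ge(1-\eta)\bar g$, it follows that
\[
a\le(1-\eta)^{-2}\int g\,d\hat\mu+\frac{\eta}{1-\eta}F\le(1+\eps)\int g\,d\hat\mu+\eps F .
\]
The total failure probability is at most
\[
nm\Big(\frac{V}{N\eps^2}+(J+2)(nmN)^{2p}e^{-N\eps^2/(64V)}\Big).
\]
As $\Gamma\le\gamma\,p^{\log_2\gamma}$, a polynomial $N$ makes this at most $1/8$.
\end{proof}

If $|P|\le p$ we return $P$, which is optimal when \eqref{eq:test} holds. We assume below that $|P|>p$.

\subsection*{Thresholds}
Put $\delta_k:=\lambda_k-\lambda_{k+1}\ge0$, with $\lambda_{n+1}:=0$. For $t\in\R_+^n$ define
\[
h_t(s):=\sum_k\delta_k(s-t_k)_+,\qquad c_t:=\sum_kk\,\delta_kt_k .
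\]
On $\R_+$ the function $h_t$ is convex and nondecreasing with $h_t(0)=0$, so it is superadditive. Let $T_k(v)$ be the sum of the $k$ largest entries of $v$. Since $\OO=\sum_k\delta_kT_k$ and $T_k(v)\le kt_k+\sum_i(v_i-t_k)_+$, we have
\begin{equation}\label{eq:proxy}
\OO(v)\le c_t+\sum_ih_t(v_i)\qquad\text{for all }v\in\R^n_+ .
\end{equation}
A \emph{guess} is a pair $(t,b)\in\R_+^n\times\R_+$, and its \emph{value} is $c_t+b$. The next lemma is a standard enumeration \citep{AS,BSS,CS}.

\begin{lemma}\label{lem:guess}
Let $\hat Y$ minimize $\hat\rho$, and let $v_i:=\omega_if_{\hat\mu_i}(\hat Y)$. Without knowing $\hat Y$, one can list in polynomial time a set of guesses, one of which satisfies $\sum_ih_t(v_i)\le b$ and $c_t+b\le(1+5\eps)\hat\rho^\star$.
\end{lemma}

\begin{proof}
Two points of $P$ share a nearest facility in $\hat Y$. So $v_{(1)}$ is at least half the product of the smallest weight $\omega_i$, the smallest atom of the $\hat\mu_i$ and the smallest distance in $P$. Also $v_{(1)}\le n\max_i\omega_i\operatorname{diam}P$. We may thus enumerate a power of two $U$ with $v_{(1)}\le U<2v_{(1)}$.

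Form the grid $U,U/(1+\eps),U/(1+\eps)^2,\dots$, stopping at the first value that is at most $\eps U/(2n)$. For $k\in[n]$, let $k'\le k$ be the largest integer of the form $\lceil(1+\eps)^j\rceil$ with integer $j\ge0$. Then $k<(1+\eps)k'$. Let $t_k$ be the least grid value that is at least $v_{(k')}$. Then $t_k\le(1+\eps)v_{(k')}+\eps v_{(1)}/n$, and
\[
kt_k+\sum_i(v_i-t_k)_+\le(1+\eps)^2k'v_{(k')}+\eps v_{(1)}+T_{k'}(v)-k'v_{(k')}\le(1+4\eps)T_k(v).
\]
Let $b$ be $\sum_ih_t(v_i)$ rounded up to a multiple of $\eps\lambda_1U/2\le\eps\OO(v)$. This guess has the required properties.

Given $U$, there are $O(n/\eps)$ choices of $b$. The vector $t$ is determined by a monotone sequence whose length and number of possible values are both $O(\eps^{-1}\log(2n/\eps))$. There are $(2n/\eps)^{O(1/\eps)}$ such sequences.
\end{proof}

\subsection*{The Relaxation}
Fix a guess $(t,b)$. Let $0=R_0<R_1<R_2<\cdots$ be the distinct numbers $j\|x-x'\|/J$ with $x,x'\in P$ and $j\in\{0,\dots,J\}$. For $x\in P$ and $k\ge1$ we introduce a variable $z(x,R_k)\in[0,1]$, required to be nonincreasing in $k$. It stands for the statement that $B(x,R_k)$ contains no facility. Define
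\begin{gather*}
\Delta(x):=\sum_{k\ge1}(R_k-R_{k-1})\,z(x,R_k),\qquad u_i:=\omega_i\int\Delta\,d\hat\mu_i,\\
a_i(y,r):=\omega_i\phi_{\hat\mu_i}(y,r),\qquad w(y,r):=\sum_ih_t\big(a_i(y,r)\big).
\end{gather*}
Monotonicity of $z$ gives
\begin{equation}\label{eq:markov}
R_k\,z(x,R_k)\le\Delta(x).
\end{equation}
A \emph{packing} is a set $Y\subseteq P$ with radii $r_y\in\{R_1,R_2,\dots\}$ such that $r_y+r_{y'}\le\|y-y'\|$ for $y\ne y'$. We impose
\begin{align}
&\textstyle\sum_ih_t(u_i)\le b,\label{R1}\\
&\textstyle\sum_{y\in Y}z(y,r_y)\ge|Y|-p&&\text{for every packing},\label{R2}\\
&\textstyle\sum_{y\in Y}z(y,r_y)\,w(y,r_y)\le b&&\text{for every packing}.\label{R3}
\end{align}

\begin{lemma}\label{lem:valid}
The system is feasible for the guess singled out in Lemma~\ref{lem:guess}.
\end{lemma}

\begin{proof}
Set $z(x,r)=1$ if $\D(x,\hat Y)\ge r$, and $z(x,r)=0$ otherwise. Then $\Delta(x)\le\D(x,\hat Y)$, so $u_i\le v_i$ and \eqref{R1} holds. The balls of a packing are disjoint, so at most $p$ of them meet $\hat Y$. This is \eqref{R2}.

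Let $Y_0$ be the set of centers of the balls that miss $\hat Y$. For every $x$ we have $\D(x,\hat Y)\ge\sum_{y\in Y_0}(r_y-\|x-y\|)_+$, because at most one term is nonzero. Hence $v_i\ge\sum_{y\in Y_0}a_i(y,r_y)$. Superadditivity of $h_t$ and summation over $i$ give \eqref{R3}.
\end{proof}

We do not need to separate over all packings. Each rounding below computes at most two packings from $z$, in polynomial time, and uses \eqref{R2} and \eqref{R3} only for them. Call $z$ \emph{acceptable} if it satisfies the bounds, the monotonicity constraints, \eqref{R1}, and these few inequalities.

The full system describes a polytope by linear inequalities of polynomial encoding length, since $h_t$ is convex and piecewise linear. If $z$ is not acceptable, we find a violated one in polynomial time. Run the ellipsoid method \citep[Theorem~6.4.1]{GLS} with these cuts, and stop at the first acceptable point. In polynomial time we either find such a point or prove that the polytope is empty.

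We do this for every listed guess and keep a successful one of least value $\Lambda:=c_t+b$. By Lemmas~\ref{lem:guess} and~\ref{lem:valid}, and by \eqref{eq:proxy} and \eqref{R1},
\begin{equation}\label{eq:Lambda}
\OO(u)\le\Lambda\le(1+5\eps)\hat\rho^\star .
\end{equation}

\section{Rounding and Approximation Guarantees}\label{sec:round}

Each rounding starts with the filtering step of \citet{CGTS}, with a parameter $A$. Scan $P$ in nondecreasing order of $\Delta$. Put the first point in $Y$, and add each later point $x$ if $\D(x,Y)>A\Delta(x)$. Every $x\in P$ then has a \emph{representative} $y\in Y$ with $\|x-y\|\le A\Delta(x)$ and $\Delta(y)\le\Delta(x)$. Moreover,
\begin{equation}\label{eq:filter}
\omega_if_{\hat\mu_i}(Y)\le Au_i\quad(i\in[n]),\qquad\nu_y>A\Delta(y)\quad(y\in Y).
\end{equation}
If $|Y|\le p$ we return $S=Y$. Otherwise we must save $K:=|Y|-p\ge1$ facilities.

\begin{proposition}\label{prop:round}
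Let either
\[
\text{\rm(I)}\ \ J=2,\ (A,\theta,C)=(4,2,2),\qquad\text{or}\qquad
\text{\rm(II)}\ \ J\ge4,\ (A,\theta,C)=\Big(8J,\frac{J}{J-2},4\Big).
\]
If $z$ is acceptable and $|Y|>p$, then $|Y|\le2p$. Moreover, one can find in polynomial time a thinning $S$ of $Y$ with $|S|\le p$, and numbers $\sigma_y\in\{j\nu_y/J:j=0,\dots,J\}$, such that
\[
\D(y,S)\le\theta\sigma_y\quad(y\in Y),\qquad\sum_{y\in Y}w(y,\sigma_y)\le Cb .
\]
\end{proposition}

\begin{proof}
In both cases we set $\sigma_y=0$ for the points of $Y$ that are kept. Note that $w(y,0)=0$.

(I) \emph{Deletion.} Use the packing with radii $\nu_y/2$, and put $q_y:=z(y,\nu_y/2)$. By \eqref{eq:markov} and \eqref{eq:filter}, $q_y<1/2$. By \eqref{R2}, $K\le\sum_yq_y\le|Y|/2$, so $|Y|\le2p$. One color class $W$ satisfies $\sum_{y\in W}2q_y\ge K$, and in particular $|W|\ge K$. Delete the $K$ points of $W$ with the smallest values of $w(y,\nu_y/2)$, and set $\sigma_y=\nu_y/2$ for them. Since $0\le2q_y\le1$, \eqref{R3} gives
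\[
\sum_{y\in Y}w(y,\sigma_y)\le\sum_{y\in W}2q_y\,w(y,\nu_y/2)\le2b .
\]

(II) \emph{Deletion or merging.} By \eqref{eq:markov} and \eqref{eq:filter}, $z(y,\nu_y/J)<1/8$. The first packing has radii $\nu_y/J$. For it, \eqref{R2} gives $K\le|Y|/8$, so $|Y|\le2p$.

Let $s_y$ be the largest of the numbers $j\nu_y/J$, $j=0,\dots,J$, with $w(y,s_y)\le2b/K$. Let $F:=\{y\in Y:\theta s_y\ge\nu_y\}$. For $y\notin F$ put $s_y^+:=s_y+\nu_y/J$, so that
\[
s_y^+\le\frac{J-2}{J}\,\nu_y,\qquad w(y,s_y^+)>\frac{2b}{K}.
\]
Join distinct $y,y'\in Y\setminus F$ by an edge if $s_y^++s_{y'}^+>\|y-y'\|$. Take a maximal matching $\mathcal M$ of this graph, and let $I$ be its set of unmatched vertices.

Give radius $s_y^+$ to the points of $I$ and radius $\nu_y/J$ to all other points of $Y$. This is the second packing. Indeed, the packing condition holds for two points of $I$ by maximality of $\mathcal M$. For any other pair it follows from $\nu_y,\nu_{y'}\le\|y-y'\|$. By \eqref{R3}, $\sum_{y\in I}z(y,s_y^+)\le K/2$; when $b=0$ this sum is zero. Then \eqref{R2} gives
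\[
K\le\frac K2+\frac{|F|+2|\mathcal M|}{8}.
\]
Hence $|F|\ge2K$ or $|\mathcal M|\ge K$.

If $|F|\ge2K$, delete $K$ points of $F$ of one color. Each of them has $\D(y,S)=\nu_y\le\theta s_y$.

Otherwise, choose $K$ pairs $\{y,y'\}\in\mathcal M$. Each satisfies
\[
s_y+s_{y'}>\|y-y'\|-(\nu_y+\nu_{y'})/J\ge\|y-y'\|/\theta .
\]
Replace each chosen pair by the single point $(s_{y'}y+s_yy')/(s_y+s_{y'})$. Its distance to $y$ is at most $\theta s_y<\nu_y$, and the same holds for $y'$.

In either case $S$ is a thinning with at most $p$ points, and at most $2K$ points of $Y$ were removed. Setting $\sigma_y=s_y$ for these gives $\sum_yw(y,\sigma_y)\le4b$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1]$ and $\eps>0$. Under \ref{a1} and \ref{a2}, problem \eqref{eq:P} has polynomial-time approximation algorithms with the following ratios:
\begin{enumerate}[label={\rm(\roman*)}]
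\item $(1+\eps)\big(4+8/\beta+2\max\{m,2\}\big)$;
\item $m+O(\sqrt m/\beta)$, for every fixed $m$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that the event of Proposition~\ref{prop:saa} holds. Compute an acceptable $z$ satisfying \eqref{eq:Lambda}, and filter it. Suppose first that $|Y|>p$, and take $S$ and $\sigma$ from Proposition~\ref{prop:round}.

Apply \eqref{eq:close} to the true law $\mu_i$, whose set $H_i$ has at most $m$ elements. Since $\phi_{\mu_i}(y,\cdot)$ is nondecreasing,
\[
f_{\mu_i}(S)\le\gamma f_{\mu_i}(Y)+\theta\sum_{y\in H_i}\phi_{\mu_i}(y,\sigma_y).
\]
Every term on the right is a multiple of the integral of a test function. Put $e_i:=\sum_{y\in H_i}a_i(y,\sigma_y)$. By \eqref{eq:test} and \eqref{eq:filter},
\begin{equation}\label{eq:coord}
\omega_if_{\mu_i}(S)\le(1+\eps)(A\gamma u_i+\theta e_i)+\eps(\gamma+\theta m)\,\omega_if_{\mu_i}(Y^\star).
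\end{equation}
Let $M:=\max\{m,C\}$. As $|H_i|\le M$ and $h_t(0)=0$, convexity gives
\[
\sum_ih_t(e_i/M)\le\frac1M\sum_i\sum_{y\in H_i}h_t\big(a_i(y,\sigma_y)\big)\le\frac1M\sum_{y\in Y}w(y,\sigma_y)\le b .
\]
By \eqref{eq:proxy}, $\OO(e)\le M\Lambda$. If instead $|Y|\le p$, then \eqref{eq:coord} holds with $S=Y$ and $e=0$.

Apply $\OO$ to \eqref{eq:coord}, and use \eqref{eq:Lambda} and $\hat\rho^\star\le(1+\eps)\rho^\star$. We obtain
\[
\rho(S)\le\big((1+\eps)^2(1+5\eps)+\eps\big)\,(A\gamma+\theta M)\,\rho^\star .
\]
Choice (I) gives (i) after rescaling $\eps$. Choice (II), with $J=\lceil\sqrt m\,\rceil+3$ and $\eps=1/m$, gives (ii).
\end{proof}

The sets $H_i$ appear only in the analysis, so the algorithm never has to locate the modes. Taking $m=1$ and using Proposition~\ref{prop:classes}, we obtain the announced constants.

\begin{corollary}\label{cor:const}
Suppose that the demands can be sampled. For every fixed $\eps>0$, problem \eqref{eq:P} has a polynomial-time approximation algorithm with ratio
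\begin{enumerate}[label={\rm(\alph*)}]
\item $35$, if all demands are log-concave, in any dimension and norm;
\item $24+\eps$, if the norm is Euclidean, $d\ge2$, and all demands are spherically symmetric and satisfy \ref{a2};
\item $64d+16+\eps$, if $d$ is fixed and every demand satisfies \ref{a2} and has a density that is nonincreasing along the rays from some point.
\end{enumerate}
\end{corollary}

Part (b) covers the spheres, balls, shells and Gaussian laws considered by \citet{BM}, as well as their Student laws with more than two degrees of freedom. Part (c) covers uniform demands on star-shaped regions.

\subsection*{Dependence on the Ordered Weights}
When the demands have many modes, a better ratio is available if the ordered weights are not too unbalanced. Define
\[
\kappa(\lambda):=\frac{n\lambda_1}{\lambda_1+\dots+\lambda_n}\in[1,n],\qquad
L(\kappa):=\min\{L\in\mathbb Z:\ L\ge2,\ L^L\ge\kappa\}.
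\]
The median has $\kappa=1$ and the center has $\kappa=n$. As $\kappa\to\infty$, $L(\kappa)\sim\ln\kappa/\ln\ln\kappa$.

\begin{theorem}\label{thm:kappa}
Fix $\beta\in(0,1]$ and $\eps>0$. Under \ref{a1} and \ref{a2}, with $m$ part of the input, problem \eqref{eq:P} has a polynomial-time approximation algorithm with ratio $(1+\eps)\big(6L(\kappa(\lambda))+16\big)$.
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(\lambda)$ and $L=L(\kappa)$, and use choice (I). If $|Y|\le p$, then $S=Y$ has $\hat\rho(S)\le4\Lambda$, and we go to the last paragraph of the proof. Otherwise take $q_y$ and $W$ from the proof of Proposition~\ref{prop:round}, and put $r_y:=\nu_y/2$ and $a_{iy}:=a_i(y,r_y)$.

We claim that $\sum_yq_ya_{iy}\le u_i$. Since the balls $B(y,r_y)$ are disjoint, it suffices to show that $q_y(r_y-\|x-y\|)\le\Delta(x)$ for $x\in P\cap B(y,r_y)$. If $y$ is the representative of $x$, then $q_yr_y\le\Delta(y)\le\Delta(x)$. If the representative is $y'\ne y$, then $4\Delta(x)\ge\|x-y'\|\ge2(r_y-\|x-y\|)$, and $q_y<1/2$. This proves the claim.

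Dependent rounding \citep{Srin,GKPS} produces in polynomial time a random set $T\subseteq W$ such that
\[
|T|\ge\Big\lfloor\sum_{y\in W}2q_y\Big\rfloor\ge K,\qquad\Pr(G\subseteq T)\le\prod_{y\in G}2q_y\quad\text{for all }G\subseteq W.
\]
Let $S:=Y\setminus T$. Split $\sum_{y\in T}a_{iy}=Z_i'+Z_i''$, where $Z_i'$ is the sum of the $L$ largest terms, or of all terms if there are fewer. By \eqref{eq:close2} and \eqref{eq:filter},
\[
\omega_if_{\hat\mu_i}(S)\le12u_i+2Z_i'+2Z_i''.
\]

Convexity and \eqref{R3} give $\E\sum_ih_t(Z_i'/L)\le L^{-1}\sum_y2q_yw(y,r_y)\le b$. Hence $\E\,\OO(Z')\le L\Lambda$ by \eqref{eq:proxy}.

After any $L$ or fewer terms are removed, the remaining ones sum to at least $Z_i''$. So $(Z_i'')^{L+1}$ is at most the sum of $a_{iy_0}\cdots a_{iy_L}$ over all ordered tuples of $L+1$ distinct elements of $T$. Taking expectations and using the claim gives $\E(Z_i'')^{L+1}\le(2u_i)^{L+1}$. If $u_i=0$, then $Z_i''=0$ almost surely. Otherwise,
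\[
\E(Z_i''-2Lu_i)_+\le\frac{\E(Z_i'')^{L+1}}{(2Lu_i)^L}\le\frac{2u_i}{\kappa}.
\]
Chebyshev's sum inequality gives $\lambda_1\sum_iu_i\le\kappa\,\OO(u)$. Therefore
\[
\E\,\OO(Z'')\le2L\,\OO(u)+\lambda_1\sum_i\frac{2u_i}{\kappa}\le(2L+2)\Lambda .
\]
Altogether $\E\hat\rho(S)\le(6L+16)\Lambda$. By Markov's inequality, the best of $O(1/\eps)$ independent trials has $\hat\rho(S)\le(1+\eps)(6L+16)\Lambda$ with probability at least $7/8$.

Since $S\subseteq P$, \eqref{eq:test} gives $\rho(S)\le(1+\eps)\hat\rho(S)+\eps\rho^\star$. The result follows from Proposition~\ref{prop:saa} and \eqref{eq:Lambda}, after rescaling $\eps$.
\end{proof}

Every finitely supported demand is a mixture of point masses. Theorem~\ref{thm:kappa} therefore extends the ratio $O(\log n/\log\log n)$ of \citet{MV}, in normed spaces, from the center objective to all convex ordered weights.

\section{Multimodal Demands: Lower Bounds}\label{sec:hard}

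We now show that the dependence on $m$ and on $\kappa$ is necessary. As in \citet{BCMN}, the hardness comes from mutually inconsistent labels in a label cover instance. Our reduction also controls the size of the supports and the fraction of demands that are badly served.

A \emph{label cover} instance consists of a bipartite graph $(U,W,E)$ without isolated vertices, alphabets $\Sigma,\Sigma'$, and maps $\pi_{uw}:\Sigma\to\Sigma'$ for $uw\in E$. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. We use the following consequence of the PCP and parallel repetition theorems \citep{ALMSS,Raz,Feige}. There is an absolute constant $c_0$ such that, for each fixed $s\in(0,1/2)$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which no labeling satisfies more than $s|E|$ edges. This holds even if all vertices of $U$ have the same degree, and all degrees and alphabet sizes are at most $s^{-c_0}$.

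\begin{theorem}\label{thm:hard}
There is an absolute constant $c\ge1$ such that, for every integer $m\ge2$, it is NP-hard to approximate \eqref{eq:P} within any constant less than $m$. This holds in every fixed dimension and norm, with weighted demands that are each uniform on at most $m$ points, in each of the following cases:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\lambda=(1,0,\dots,0)$;
\item $\lambda=(1,\dots,1,0,\dots,0)$ and $\kappa(\lambda)\le m^{cm}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $s:=1/(4m^2)$, $Q:=s^{-c_0}$ and $K:=|U|$. An \emph{item} is an element of $U\times\Sigma$. A \emph{conflict at $u\in U$} is a set of $m$ items with first coordinate $u$. A \emph{conflict at $w\in W$} is a set of $m$ items $(u_j,a_j)$ with $u_jw\in E$ whose projections $\pi_{u_jw}(a_j)$ are pairwise distinct. Conflicts at different vertices are counted separately. There are at most $KQ$ items and at most $KQ^m+KQ^{2m+1}$ conflicts. Let $k_0:=\lceil K/(4mQ)\rceil$.

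If a labeling satisfies all edges, its $K$ items form a set $T$ that meets every conflict in at most one item.

If no labeling satisfies more than $s|E|$ edges, we claim that every set $T$ of at least $K$ items contains at least $k_0$ conflicts. Suppose not. Call a vertex \emph{crowded} if $T$ contains a conflict at it. Fewer than $K/(4mQ)$ vertices are crowded. The crowded vertices of $U$ carry at most $K/2$ items of $T$, and every other vertex of $U$ carries fewer than $m$. So at least $K/(2m)$ vertices of $U$ carry an item, and they are incident with at least $|E|/(2m)$ edges. Fewer than $K/(4m)\le|E|/(4m)$ edges end at a crowded vertex of $W$.

Label each $u$ that carries an item by one of its items. Label each $w$ by a uniformly random element of $\{\pi_{uw}(a):(u,a)\in T,\ uw\in E\}$ when this set is nonempty. Label the remaining vertices arbitrarily. If $w$ is not crowded, this set has fewer than $m$ elements. The expected number of satisfied edges therefore exceeds $|E|/(4m^2)=s|E|$. This contradiction proves the claim.

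We now build an instance on the line. Fix a rational $\eta\in(0,1)$. Let $k=1$ in case (i) and $k=k_0$ in case (ii), and let $\lambda$ consist of $k$ ones followed by zeros. Number the items $1,\dots,N_0$. Item $j$ has an \emph{anchor} at $2j$ and a \emph{satellite} at $2j+1$. Each anchor carries a point demand of weight $mk/\eta$. Each conflict gives a demand of weight $m$ that is uniform on its $m$ satellites. Put $p:=2N_0-K$. Then $k\le n\le3KQ^{2m+1}$. In case (ii), $\kappa(\lambda)=n/k_0\le12mQ^{2m+2}\le m^{cm}$ for a suitable $c$.

In the satisfiable case, open all anchors and the satellites of all items outside $T$. Every demand has weighted cost at most $1$, so $\rho^\star\le k$.

In the other case, consider any set of at most $p$ facilities. The $2N_0$ intervals $(2j-\eta,2j+\eta)$ and $(2j+\eta,2j+2-\eta)$ are pairwise disjoint. If an interval of the first kind has no facility, its anchor alone costs at least $mk$. Otherwise, at least $K$ intervals of the second kind have no facility. By the claim, at least $k$ conflicts then have all their satellites at distance at least $1-\eta$ from the facilities. Hence $\rho^\star\ge(1-\eta)mk$.

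Since $\eta$ is arbitrary, the theorem holds on the line. In any normed space, place the instance on the line spanned by a unit vector. By the Hahn--Banach theorem there is a projection of norm one onto that line, so the optimal value is unchanged.
\end{proof}

Replacing each atom by the uniform law on a ball of radius $r$ changes every expected distance by at most $r$. The lower bound therefore holds for mixtures of $m$ small balls as well. The construction also shows that the restriction $d\ge2$ in Corollary~\ref{cor:const}(b) is needed.

\begin{corollary}\label{cor:line}
For $d=1$, it is NP-hard to approximate \eqref{eq:P} within any constant, even with the center objective and finitely supported demands that are symmetric about the origin.
\end{corollary}

\begin{proof}
In the instance of case (i), average each demand with its reflection and allow $2p$ facilities. In the satisfiable case the optimal value is at most $1$. In the other case, one of the two open half-lines contains at most $p$ facilities. The interval argument on that half-line gives a cost of at least $(1-\eta)m/2$. Since $m$ is arbitrary, the result follows.
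\end{proof}

For $\kappa\in[1,\infty]$, let $\alpha(m,\kappa)$ be the infimum of the ratios attainable in randomized polynomial time when $\kappa(\lambda)\le\kappa$ and each demand is a mixture of at most $m$ log-concave laws, given as in \ref{a1}.

\begin{corollary}\label{cor:class}
If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for all $m\ge1$ and $1\le\kappa<\infty$,
\[
m\le\alpha(m,\infty)\le m+O(\sqrt m),\qquad\alpha(m,\kappa)=\Theta\big(\min\{m,L(\kappa)\}\big),
\]
with absolute implied constants.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:kappa} with $\beta=3/10$. Point masses are log-concave, so the first lower bound is Theorem~\ref{thm:hard}(i). For the second, let $L:=L(\kappa)$ and $m':=\min\{m,\lfloor(L-1)/c\rfloor\}$. If $m'\ge2$, then $(m')^{cm'}\le(L-1)^{L-1}<\kappa$, and Theorem~\ref{thm:hard}(ii) gives $\alpha(m,\kappa)\ge m'$. Otherwise $\min\{m,L\}=O(1)$, and the bound $\alpha(m,\kappa)\ge1$ suffices.
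\end{proof}

\section{Conclusions}\label{sec:conc}

With convex weights and log-concave demands, the multisource ordered Weber problem can be approximated within an absolute constant, as its deterministic counterpart can. The reason is that such a demand depends critically on at most one facility. A mixture of $m$ components may depend on $m$ facilities, and the best ratio is then asymptotic to $m$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are complexity results. The algorithms enumerate thresholds and call the ellipsoid method, so their running times are polynomials of high degree, and we have not tested them numerically. It remains open to find a fast combinatorial algorithm with a constant ratio, to determine the best constant for $m=1$, and to decide whether the dependence on $d$ in Corollary~\ref{cor:const}(c) is necessary.

\end{document}
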